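# edGNN on Random Graphs: How Many Edge Labels Does It Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The edGNN model counts the labels and directions of the edges at each vertex, but does not record which neighbor each edge leads to. We ask when the network can recover this information on a typical input. For degree $d$ and $k$ uniformly random edge labels, we prove a sharp threshold at $k\approx0.1425\,d^2$ on tree-like neighborhoods. Above it, $3s/2+O(1)$ layers determine $s$ rounds of the relational Weisfeiler–Lehman algorithm, and the factor $3/2$ is optimal for $k=\Theta(d^2)$. Below it, no depth determines even two rounds. At the graph level, edGNN identifies almost all oriented labeled graphs on $n$ vertices if and only if $k/n^2\to\infty$.

## 1 Introduction

Message passing networks can match the Weisfeiler–Lehman (WL) algorithm (Morris et al., 2019; Xu et al., 2019), and this algorithm identifies almost all undirected graphs (Babai et al., 1980). Jaume et al. (2019) extended the first of these facts to directed graphs with edge labels. Their model, edGNN, matches a refinement procedure that aggregates neighbor states and edge labels separately.

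Barceló et al. (2022) studied the undirected form of this procedure as the *weak multi-relational* 1-WL. They showed that it characterizes CompGCN with summation or concatenation, and gave an example separating it from the relational algorithm, which pairs each edge label with its neighbor. Rossi et al. (2023) proved related separations for edge directions. Such examples leave open whether the loss is exceptional or typical, and so whether the "almost all" guarantee extends to edGNN.

In this paper, we answer this question for both node and graph representations. In each case, the number of labels must be at least quadratic in the degree.

The closest probabilistic work concerns two other models. Recovering edge labels from their counts is a three-dimensional matching problem: each edge must be matched with a label occurrence at each of its ends. For a planted matching with *independent* false hyperedges, our fixed-point equation $y=1-e^{-\lambda y^4}$ appears in Adomaityte et al. (2022), and our constant $\lambda_1$ is the first-moment bound of Villani & Yang (2026). Their results do not apply here, because our false hyperedges are dependent. In particular, bounded-size ambiguities vanish in their model and persist in ours. From the work of Martinsson (2019) on random jigsaw puzzles, we borrow a counting argument for non-uniqueness and the use of alternating old/new cycles.

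## 2 Theoretical framework

### 2.1 Notation and setup

Graphs are finite, and edge labels lie in $[k]$. Node labels are arbitrary but fixed in advance. They may be constant, or even unique identifiers.

Seen from one of its ends, an edge has a *type* in $\Sigma=[k]\times\{\mathrm{in},\mathrm{out}\}$. We put $q=|\Sigma|=2k$ and write $\bar a$ for the type $a$ with its direction reversed. The *palette* $P(v)$ is the multiset of types at $v$, and $\mathcal N(v)$ is the set of all in- and out-neighbors of $v$.

A *typing* $x$ of a simple undirected graph gives each edge a direction and a label. Equivalently, it assigns types to ordered adjacent pairs, with $x(u,v)=\overline{x(v,u)}$. We draw $x$ uniformly at random. Degrees will be $(1+o(1))d$ with $d\to\infty$, and we assume
$$\frac{d^2}{2k}\longrightarrow\lambda\in[0,\infty].$$
We abbreviate "with probability tending to one" as *whp*.

#### 2.1.1 Two Weisfeiler–Lehman algorithms

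Both algorithms start from the node labels. The refinement of Jaume et al. (2019, Eq. 2) is
$$c^{(t)}(v)=\Big(c^{(t-1)}(v),\ \{\!\{c^{(t-1)}(u):u\in\mathcal N(v)\}\!\},\ P(v)\Big).\tag{1}$$
The relational refinement is
$$r^{(t)}(v)=\Big(r^{(t-1)}(v),\ \{\!\{(r^{(t-1)}(u),a):v\text{ has an edge of type }a\text{ with other end }u\}\!\}\Big).\tag{2}$$

### 2.2 Graph neural networks

For any weights, the embedding computed by a $T$-layer edGNN is a function of $c^{(T)}$. On any given finite graph, suitable weights separate all distinct colors (Jaume et al., 2019, Theorems 2.1 and 2.2). We therefore state our results for $c^{(T)}$. The negative ones hold for every width and every choice of weights.

#### 2.2.1 Node classification

**Definition 2.1.** A vertex $v$ is *$(T,s)$-resolved* if, for every vertex $v'$ of every directed labeled graph,
$$c^{(T)}(v')=c^{(T)}(v)\ \Longrightarrow\ r^{(s)}(v')=r^{(s)}(v).$$

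Let
$$\lambda^*=\min_{0<y<1}\frac{-\ln(1-y)}{y^4}\approx3.509.$$

**Theorem 2.1.** *Suppose that the ball of radius $T=T(d)\ge2$ around $v$ is a tree, in which the vertices at depth less than $T$ have degree $(1+o(1))d$, uniformly. Draw a random typing.*

*(a) If $\lambda<\lambda^*$, there is a constant $h=h(\lambda)$ such that, for every fixed $s$ and $T\ge3s/2+h$, whp $v$ is $(T,s)$-resolved.*

*(b) If $0<\lambda<\lambda^*$, $s$ is fixed and $s\le T<3s/2-2$, then whp $v$ is not $(T,s)$-resolved.*

*(c) If $\lambda^*<\lambda\le\infty$, then whp $v$ is not $(T,2)$-resolved, however fast $T$ grows.*

The proof is in Section 4.1. It works with plain edge symbols, so it also covers the undirected refinement of Barceló et al. with $q\ge2$ relations and $\lambda=\lim d^2/q$.

#### 2.2.2 Graph classification

A readout can retain at most the multiset of colors $c^{(T)}$. Given a graph, let $Z$ be the number of isomorphism classes of directed labeled graphs that share its multiset. The graph is *identified* if $Z=1$. Let
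$$\lambda_1=\min_{0<z\le1}\frac{e^2(1-z)^{(1-z)/z}}{z}\approx6.177.$$

**Theorem 2.2.** *Draw a random typing of $G(n,p)$, where $d=np$ satisfies $d/\log n\to\infty$, and let $T\ge2$ be arbitrary. There is an absolute constant $\lambda_0>0$ for which the following hold.*

*(a) If $\lambda<\infty$, then $\limsup\Pr(Z=1)\le e^{-\lambda^2/8}$.*

*(b) If $\lambda<\lambda_0$, or if $p\to0$ and $\lambda<\lambda_1$, then $\log_2Z$ converges in distribution to $\mathrm{Poisson}(\lambda^2/8)$. In particular, $\Pr(Z=1)\to e^{-\lambda^2/8}$.*

*(c) If $e^2<\lambda\le\infty$, then whp $Z\ge e^{\Omega(nd)}$.*

The proof is in Section 4.2. By passing to subsequences, we see that the graph is identified whp exactly when $k/d^2\to\infty$. The choice $p=2k/(2k+1)$ gives the uniform distribution on *oriented* labeled graphs, i.e., those without loops or antiparallel edges.

**Corollary 2.3.** *At any depth $T\ge2$, edGNN identifies almost all oriented graphs with $n$ vertices and $k$ edge labels if and only if $k/n^2\to\infty$. For fixed $k$, it identifies almost none.*

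## 3 Results and discussion

Both theorems apply to $G(n,p)$ when $\log n\ll d=n^{o(1)}$ and $T\le\log n/(4\log d)$, since the ball around a fixed vertex is then whp a tree. Table 1 summarizes this regime.

**Table 1:** What edGNN determines, as a function of $\lambda=\lim d^2/(2k)$.

| Range | Does a node color determine $r^{(2)}$? | Graphs sharing the readout |
|---|---|---|
| $\lambda=0$ | yes, at constant depth | one |
| $0<\lambda<\lambda^*$ | yes, at constant depth | $2^{\mathrm{Poisson}(\lambda^2/8)}$ |
| $\lambda^*<\lambda<\lambda_1$ | no | $2^{\mathrm{Poisson}(\lambda^2/8)}$ |
| $\lambda>e^2$ | no | $e^{\Omega(nd)}$ |

The third row separates the two tasks. There, two layers and a readout determine all but a bounded number of edge types. Yet a typical vertex cannot determine which of its own edges carries which type, at any of these depths.

We do not locate the point in $[\lambda_1,e^2]$ at which the Poisson law first fails for $p\to0$. Also, Theorem 2.1 concerns what a representation determines with certainty, which is the usual notion of expressive power. Guessing correctly with high probability may have a different threshold.

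## 4 Appendix

Both proofs use the following observation. If $\lambda<\infty$, then two distinct vertices of degree $(1+o(1))d$ satisfy
$$\Pr\big(P(u)=P(w)\big)\le(2d/q)^{d/2}=O(1/d)^{d/2}.\tag{3}$$
Indeed, once the edges at $u$ are revealed, every remaining edge at $w$ must take a type in $P(u)$.

### 4.1 Proof of Theorem 2.1

#### 4.1.1 Reduction to a recursion

Root the ball at $v$. The *height* of a vertex is $T$ minus its depth. A *solution* is a typing of this tree that has the same palette as $x$ at every non-leaf. In every solution, the root has color $c^{(T)}(v)$.

Conversely, suppose that $c^{(T)}(v')=c^{(T)}(v)$ in some graph. We map the tree into that graph from the top down, starting with $v\mapsto v'$ and preserving $c^{(T-i)}$ at depth $i$. At each non-leaf, Eq. (1) lets us match the children with the neighbors of its image other than the image of its parent. The image also satisfies $|P|=|\mathcal N|$, so it meets no loop or antiparallel pair. Pulling back the types gives a solution whose root has relational color $r^{(s)}(v')$ for all $s\le T$. Hence, for $s\le T$, *the vertex $v$ is $(T,s)$-resolved if and only if all solutions give the root the same $r^{(s)}$.*

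Define the *symbol* of an edge as its type seen from its end of even depth. Symbols are independent and uniform in $\Sigma$. Solutions are exactly the assignments that preserve the multiset of symbols at each non-leaf.

For $u\ne v$, let $a_u$ be the symbol of the edge above $u$. Let $S_u\ni a_u$ be the set of symbols that this edge can take while preserving the palettes of all non-leaves in the subtree of $u$, including $u$. Put $m_u=|S_u|-1$. Leaves have $S_u=\Sigma$, and other vertices have $m_u\le2d$.

By symmetry under permutations of $\Sigma$, the variable $m_u$ is independent of $a_u$. Given both, $S_u\setminus\{a_u\}$ is a uniform $m_u$-subset of $\Sigma\setminus\{a_u\}$. The pairs $(a_w,S_w)$ for the children $w$ of $u$ are independent of each other and of $a_u$.

Let $\Delta_u$ be the digraph on $\Sigma$ with an arc $a_w\to b$ for each child $w$ and each $b\in S_w\setminus\{a_w\}$. As in the filtering algorithm of Régin (1994),
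$$S_u=\{b:\ a_u\text{ is reachable from }b\text{ in }\Delta_u\}.\tag{4}$$
To see this, draw an arc from the old to the new symbol of each changed edge at $u$. The palette is preserved exactly when these arcs decompose into directed cycles. A change $a_u\to b$ therefore requires a path from $b$ to $a_u$ in $\Delta_u$. Conversely, a simple such path uses distinct children, so all its changes can be made at once.

Eq. (4) has two consequences. First, the conditional law of $m_u$ is stochastically increasing in the numbers $m_w$. Second, put $\mu_u=\sum_w\mathbb Em_w/(q-1)$. The expected number of simple paths of length $j$ ending at $a_u$ is at most $\mu_u^j$, and the same bound holds for cycles of length $j$. Thus, if $\mu_u\le1/2$,
$$\mathbb Em_u\le2\mu_u,\qquad\Pr(\Delta_u\text{ has a cycle})\le2\mu_u^2.\tag{5}$$

Let $\rho(\mu)$ be the largest root of $\rho=1-e^{-\mu\rho}$, which is the survival probability of a Poisson$(\mu)$ branching process. Let $B(\alpha,\beta)$ be the law of a variable that equals $\beta$ with probability $\alpha$, and $0$ otherwise.

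**Lemma 4.1.** *Let $\lambda<\infty$. Run Eq. (4) with prescribed sizes $m_w\le2d$, and suppose that the empirical law of $m_w/d$ tends to $B(\alpha,\beta)$. Then the law of $m_u/d$ tends to $B(\alpha',\alpha\alpha')$, where $\alpha'=\rho(\lambda\alpha\beta)$.*

*Proof.* Explore backwards from $R_0=\{a_u\}$. At step $t$, take an unprocessed $b\in R_{t-1}$. For each child with $a_w\notin R_{t-1}$, ask whether $b\in S_w$, and add $a_w$ if so. This gives $R_t$. The exploration stops at the first $t$ with $|R_t|=t$, and then $t=|S_u|$.

The answers can be generated by independent first-success times $\tau_w$, which are also independent of the symbols at $u$. Uniformly for $t\le2d$,
$$\Pr(\tau_w>t)=\binom{q-1-t}{m_w}\Big/\binom{q-1}{m_w}=e^{-(1+o(1))tm_w/q}.$$
Then $R_t=\{a_u\}\cup\{a_w:\tau_w\le t\}$. Write $Y(t)=|\{w:\tau_w\le t\}|$, and let $J$ count the pairs of edges at $u$ with equal symbols. We have $\mathbb EJ=O(1)$ and
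$$1+Y(t)-J\le|R_t|\le1+Y(t).$$

By the law of large numbers and monotonicity, $Y(\lfloor zd\rfloor)/d\to g(z)=\alpha(1-e^{-\lambda\beta z})$ in probability, uniformly on $[0,2]$. Put $\mu=g'(0)=\lambda\alpha\beta$. The largest fixed point of $g$ is $z_*=\alpha\rho(\mu)$, and $g(z)<z$ beyond it. So the exploration whp stops by time $(z_*+\varepsilon)d$, for every $\varepsilon>0$. This settles the case $\mu\le1$.

Now let $\mu>1$ and fix a large $K$. We consider three ranges of time.

- Up to time $K$, the increments of $Y$ converge to independent Poisson$(\mu)$ variables, and whp $|R_t|=1+Y(t)$. The probability of stopping by time $K$ thus tends to a limit, which approaches $1-\rho(\mu)$ as $K\to\infty$.
- For small $\gamma,\varepsilon>0$ we have $\mathbb EY(t)\ge(1+2\gamma)t$ whenever $t\le\varepsilon d$. Stopping at some $t\in[K,\varepsilon d]$ requires $Y(t)\le(1+\gamma)t$ or $J\ge\gamma K$. By the Chernoff and Markov inequalities, this has total probability $O(1/K)$.
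- On $[\varepsilon,z_*-\varepsilon]$ we have $g(z)>z$, so whp the exploration does not stop at the corresponding times.

Letting $K\to\infty$ and $\varepsilon\to0$ proves the lemma. ∎

The lemma holds along every admissible sequence. Its conclusions below are therefore uniform over the choice of vertex.

#### 4.1.2 Parts (a) and (b)

At height 1, the set $S_u$ consists of all symbols at $u$, so $m_u/d\to1$ in probability. By Lemma 4.1 and the independence of siblings, the law of $m_u/d$ at any fixed height $j\ge1$ tends to $B(y_j,y_{j-1}y_j)$, where
$$y_0=y_1=1,\qquad y_{j+1}=\rho(\lambda y_{j-1}y_j^2).$$
This sequence is non-increasing. Its limit satisfies $y=\rho(\lambda y^3)$, and hence $y=1-e^{-\lambda y^4}$. For $\lambda<\lambda^*$, this forces $y=0$.

Consequently, there is a height $h=h(\lambda)$ at which $\mu_u\le1/2$ for large $d$. Since $d/q=O(1/d)$, repeated use of Eq. (5) gives $\mathbb Em_u=O(d^{-j})$ at height $h+j$.

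For (a), we may take $T=\lceil3s/2\rceil+h$, since later colors determine earlier ones. If $u$ has depth less than $s$, its children have height at least $h+s/2$, so $\mu_u=O(d^{-1-s/2})$. There are $O(d^{s-1})$ such vertices. By Eq. (5), whp all their digraphs $\Delta_u$ are acyclic.

Suppose that a solution changes an edge in the first $s$ levels. Take such an edge nearest the root, with upper end $u$. Only child edges change at $u$, so $\Delta_u$ has a cycle. Thus whp all solutions agree on the first $s$ levels, which proves (a).

For (b), put $H=T-s+2$, so that $2\le H<s/2$. For each $u$ at depth $s-2$, fix two of its child edges. Call $u$ *successful* if these edges have distinct symbols $a,b$, and both extend down to leaves along paths that alternate between $a$ and $b$.

Each of the $2(H-1)$ greedy extension steps succeeds with probability $\Theta(1/d)$. We thus have $\Theta(d^{s-2})$ independent trials, each with success probability $\Omega(d^{-2(H-1)})$. As $s-2>2(H-1)$, whp some $u$ is successful.

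Exchanging $a$ and $b$ along the resulting leaf-to-leaf path gives a solution. If it left $r^{(s)}(v)$ unchanged, the two typed rooted trees of depth $s$ would be isomorphic. By Eq. (3), whp all non-leaf palettes are distinct, so the isomorphism would fix every vertex of depth at most $s-1$. This is impossible, as two child edges of $u$ have changed.

#### 4.1.3 Part (c)

**Finite $\lambda$.** Choose $y\in(0,1)$ with $1-e^{-\lambda y^4}>y$. Then $\lambda y^3>1$ and $y':=\rho(\lambda y^3)>y$. We claim that, for large $d$, every non-root vertex satisfies
$$\Pr(m_u\ge y^2d)\ge y.\tag{6}$$

This holds for leaves. Suppose that it holds for the children of $u$. By monotonicity, we may replace their sizes by independent variables equal to $\lceil y^2d\rceil$ with probability $y$, and to $0$ otherwise. By Lemma 4.1, the resulting $m_u/d$ tends in law to $B(y',yy')$. Since $y'>y$, Eq. (6) follows for large $d$. The comparison depends only on $d$, $q$ and the degree of $u$, and not on its height. The induction therefore covers all heights at once.

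By Eq. (6), whp the root has at least $(y-o(1))d$ children with distinct symbols and with $m_w\ge y^2d$. Condition on the pairs $(a_w,m_w)$ of all its children. Up to an event of probability $e^{-\Omega(d)}$, each of the selected sets $S_w\setminus\{a_w\}$ can be coupled to contain a binomial random subset of density $(1-\varepsilon)y^2d/q$.

For small $\varepsilon$, the digraph $\Delta_v$ then contains a binomial random digraph on $\Theta(d)$ vertices whose mean out-degree exceeds a constant greater than 1. Such a digraph whp has a strong component of linear size (Karp, 1990), and so it has a cycle. This cycle gives a solution that changes edges at the root.

The children's palettes are independent. Each takes any given value with probability at most $6/q^3$, as we see by conditioning on all but three of its edges. There are $O(q)$ pairs of children, so whp their palettes are distinct. The solution therefore changes the multiset of pairs $(P(w),x(v,w))$, and with it $r^{(2)}(v)$.

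**Infinite $\lambda$.** By passing to subsequences, we may assume that $q\to\infty$ or that $q$ is constant.

If $q\to\infty$, take a subtree with $\lceil2\sqrt q\rceil$ children per non-leaf, and freeze all other edges. Its parameter is $4>\lambda^*$, so the argument above applies. The bound $6/q^3$ still holds for the full palettes of the retained children.

If $q$ is constant, call $u$ *free* when $S_u=\Sigma$. Leaves are free. By Eq. (4), a vertex is free if every symbol occurs on an edge to a free child. Since $1-q(1-1/(2q))^{d/2}\ge1/2$ for large $d$, induction shows that each non-root vertex is free with probability at least $1/2$.

Among the first $K$ children of the root, two are free and have different symbols with probability tending to one as $K\to\infty$. For fixed $K$, their $K$ palettes are whp distinct, because the largest multinomial point probability tends to zero. Exchanging the two symbols changes $r^{(2)}(v)$. ∎

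### 4.2 Proof of Theorem 2.2

Let $G$ be the underlying graph, and put $\lambda_n=d^2/q$. Whp all degrees $d_v$ are $(1+o(1))d$. Typings of $G$ with the same palettes have the same colors $c^{(T)}$.

If $\lambda<\infty$, then whp all palettes are distinct, by Eq. (3). The multiset of colors $c^{(2)}$ then determines $G$, with each vertex named by its palette. It also excludes loops and antiparallel edges, since $|P(v)|=|\mathcal N(v)|$. Distinct typings with these palettes are non-isomorphic. Hence, whp, *$Z$ is the number of typings of $G$ with the same palettes as $x$.*

#### 4.2.1 Switches and part (a)

Call a 4-cycle a *switch* if its types, read around the cycle, are $a,b,a,b$ with $a\ne\bar b$. Replacing them by $\bar b,\bar a,\bar b,\bar a$ preserves all palettes. The number $X$ of switches satisfies
$$\mathbb EX=3\binom n4p^4\,\frac{q(q-1)}{q^4}\longrightarrow\frac{\lambda^2}8.$$

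Consider a fixed number of distinct 4-cycles that are not pairwise vertex-disjoint. Their union has $m$ edges and $\nu<m$ vertices. If all are switches, each edge has its type tied to that of an opposite edge, which leaves at most $q^{m/2}$ typings. The expected number of such configurations of a given shape is $O(n^\nu p^mq^{-m/2})=O(n^{\nu-m})=o(1)$.

So whp the switches are vertex-disjoint, and the $j$-th factorial moment of $X$ tends to $(\lambda^2/8)^j$. Thus $X$ tends to Poisson$(\lambda^2/8)$, and whp $Z\ge2^X$. This proves (a). For (b), it remains to show that whp $Z=2^X$.

#### 4.2.2 Trades as ribbon graphs

A *dart* at $v$ is an ordered adjacent pair $(v,u)$. A *trade* $(F,\pi)$ consists of a nonempty edge set $F$ and a fixed-point-free permutation $\pi$ of its darts that keeps each dart at its vertex. It is *valid* if $x\circ\pi$ is a typing of $F$ that differs from $x$ on every edge. Every other typing with the palettes of $x$ arises from a valid trade on the set of changed edges.

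Give each dart an *old side* and a *new side*. A *corner* joins the new side of a dart $\eta$ to the old side of $\pi(\eta)$. Along each edge, join its two old sides and its two new sides. This defines a ribbon graph, possibly non-orientable, whose edges are those of $F$ and whose vertices are the cycles of $\pi$. Its *faces* are the cycles formed by the joins.

Let it have $m$ edges, $\nu$ vertices and $f$ faces. Since $\pi$ has no fixed points, $\nu\le m$. Each face traces a non-backtracking closed walk in $G$ that alternates between old and new sides. Its length is therefore at least 4, and $f\le m/2$.

Write $x(\eta)$ on the old side of $\eta$ and $x(\pi\eta)$ on its new side. In a valid trade, one value on a face determines all the others on that face. Given $G$, it follows that
$$\Pr\big((F,\pi)\text{ is valid}\big)\le q^{f-m}.\tag{7}$$
Each ribbon component of a valid trade is again a valid trade. It thus suffices to show that whp every connected valid trade is a switch.

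#### 4.2.3 Small trades

We first bound the number of connected ribbon graphs with parameters $m,\nu,f$, using the tree–cotree decomposition (Eppstein, 2003). Delete the $f-1$ edges of a spanning tree of the dual. What remains has one face, in which the deleted edges are non-crossing chords. It consists of a plane spanning tree and
$$g=m+2-\nu-f\ge0$$
further edges.

The plane tree and the ends of these further edges are encoded by a ternary word of length at most $2m$. Their pairing and twists allow at most $(4m)^g$ choices. The chords are encoded by another ternary word of length $2m$. There are at most $2^m$ ways to mark the old sides. In total, there are at most $C^mm^g$ marked ribbon graphs, for an absolute constant $C$.

Let $U_m$ be the expected number of connected valid trades with $m$ edges. Mapping the ribbon vertices into $[n]$ and using Eq. (7) gives
$$U_m\le\sum_{\nu,f}C^mm^{m+2-\nu-f}\,n^\nu p^mq^{f-m}\le\left[C_1\,\frac{mp}q\,\max\Big(1,\frac nm\Big)\max\Big(1,\sqrt{\frac qm}\Big)\right]^m,$$
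with an absolute constant $C_1\ge1$. For $m\le\delta nd$, the bracket is at most
$$C_1\max\Big(\delta\lambda_n,\ \sqrt{\delta\lambda_n},\ \lambda_n/d,\ \sqrt{\lambda_n/m}\Big).$$
Put $\lambda_0=(2C_1)^{-2}$, and fix $\delta>0$ with $\delta\lambda<\lambda_0$. There is then a constant $m_0$ such that $U_m\le2^{-m}$ for $m_0\le m\le\delta nd$ and all large $n$.

For fixed $m$, we have
$$n^\nu p^mq^{f-m}=\lambda_n^{m/2}\,n^{\nu-m}q^{f-m/2},$$
which tends to zero unless $\nu=m$ and $f=m/2$. In that case, $m$ is even and $g\ge0$ gives $m\le4$. As $G$ is simple, $F$ is a 4-cycle and $\pi$ exchanges the two darts at each vertex. Such a trade is valid exactly when $F$ is a switch.

By dominated convergence, whp every connected valid trade with at most $\delta nd$ edges is a switch. If $\lambda<\lambda_0$, we may take $\delta=1$, which whp covers all trades. This proves the first case of (b).

#### 4.2.4 Large trades

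Now let $p\to0$ and $\lambda<\lambda'<\lambda_1$. Whp $G$ has maximum degree $D=(1+o(1))d$, and any two vertices have at most $\kappa=O(dp+\log n)=o(d)$ common neighbors. Fix such a $G$. Put $q_0=d^2/\lambda'$, which is at most $q$ for large $n$. Since $f\le m$, Eq. (7) remains true with $q_0$ in place of $q$.

For an edge set $F$ with degrees $d_F(v)$, let $W(F)=\prod_vd_F(v)!$.

**Lemma 4.2.** *Uniformly in $F$, we have $\sum_\pi q_0^{f(\pi)}\le e^{o(nd)}\,W(F)$, where the sum is over trades on $F$.*

*Proof.* Fix an ordering of the sides. Trace the faces one at a time, each from the first unused side, beginning by traversing its edge. For $f$ faces, there are at most $\binom{2m}f\le(enD/f)^f$ possible sequences of lengths.

Fix such a sequence, and generate the corners randomly as follows. Along a face $v_0,v_1,\dots,v_\ell=v_0$, choose the corners at $v_1,\dots,v_{\ell-3}$ uniformly among the unmatched sides of the opposite kind. The number of options is the number of corners not yet chosen at the current vertex.

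Call the last three corners *special*. Since faces do not backtrack, $v_{\ell-2}\ne v_0$. All three special corners are determined by the common neighbor $v_{\ell-1}$ of these two vertices, which we choose uniformly among at most $\kappa$ options. The procedure aborts if a required choice is unavailable.

Consider a trade with the given lengths and with $t_v$ special corners at $v$. As the corners at $v$ are chosen, the number remaining runs through $d_F(v),\dots,1$. The $t_v$ values at special corners are distinct, so their product is at least $t_v!$. The trade is therefore generated with probability at least
$$\frac{\prod_vt_v!}{\kappa^fW(F)}\ge\frac{(3f)!}{n^{3f}\kappa^fW(F)}\ge\frac{(f/n)^{3f}}{\kappa^fW(F)}.$$
These probabilities sum to at most one. Hence the trades with $f$ faces contribute at most
$$W(F)\,(M/f)^{4f}\le W(F)\,e^{4M/e},\qquad M=n(eD\kappa q_0)^{1/4}=o(nd).$$
Summing over $f\le nD$ proves the lemma. ∎

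We now use the following case of the inequality of Finner (1992). If $\phi_v\ge0$ is a function of the set $F_v$ of edges of $F$ at $v$, then
$$\sum_{F\subseteq E(G)}\prod_v\phi_v(F_v)\le\prod_v\Big(\sum_{F_v}\phi_v(F_v)^2\Big)^{1/2}.$$
Take $\phi_v=j!\,\theta^{j/2}$, where $j=|F_v|$ and $\theta=\lambda_1/D^2$. For $z=j/D\in(0,1]$, Stirling's formula and the definition of $\lambda_1$ give
$$\binom Dj\,j!^2\,\theta^j\le D^{O(1)}\left(\frac{\lambda_1z}{e^2(1-z)^{(1-z)/z}}\right)^j\le D^{O(1)}.$$
Thus $\sum_F\theta^{|F|}W(F)\le D^{O(n)}=e^{o(nd)}$.

Finally, $q_0\theta\to\lambda_1/\lambda'>1$. By Eq. (7) and Lemma 4.2, the expected number of valid trades with more than $\delta nd$ edges is at most
$$e^{o(nd)}\sum_{|F|>\delta nd}q_0^{-|F|}W(F)\le e^{o(nd)}(q_0\theta)^{-\delta nd}\longrightarrow0.$$
Together with Section 4.2.3, this proves (b).

#### 4.2.5 Part (c)

Fix $G$ with all degrees $(1+o(1))d$. The number of possible palette vectors, divided by the number of typings, is at most
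$$Q=\prod_v\binom{q+d_v-1}{d_v}q^{-d_v/2}.$$
We may again assume that $q\to\infty$ or that $q$ is constant. In the first case, each factor is at most $(e\sqrt q/d_v+e/\sqrt q)^{d_v}$, and the base tends to $e/\sqrt\lambda<1$. In the second case, each factor is at most $(d_v+1)^q\,2^{-d_v/2}$. In both cases, $Q\le e^{-2\gamma nd}$ for some $\gamma>0$.

The probability that fewer than $e^{\gamma nd}$ typings share the palettes of $x$ is at most $e^{\gamma nd}Q=o(1)$. Each isomorphism class contains at most $n!=e^{o(nd)}$ of these typings. Hence whp $Z\ge e^{(\gamma-o(1))nd}$. ∎
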